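# Threshold Correction and Asymptotic Optimality of 'Plug-in' Rules for Two Well-Separated Location–Scale Classes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two classes from a regular log-concave location–scale family of fixed dimension are learned from an unclassified sample of size $n$. Their centres move apart, so that the Bayes error $r_0$ tends to zero, and $\ln(1/r_0)\ll n=O(\ln^2(1/r_0))$. Let $s$ be the share of the first class in the Bayes error, and let $v$ be the asymptotic variance of the estimated log-likelihood ratio where the errors occur. Up to a factor $e^{o(v)}$, the 'plug-in' rules based on constrained mixture likelihood and classification likelihood multiply $r_0$ by $se^{(1-s)^2v/2}+(1-s)e^{s^2v/2}$. The locally minimax factor is $e^{s(1-s)v/2}$, even for a classified sample, and an explicit shift of the threshold attains it without labels. For Gaussian classes with unequal covariance matrices, the 'plug-in' rules can require an arbitrarily large multiple of the optimal sample size.

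KEY WORDS: cluster analysis; small overlap; 'plug-in' decision rule; relative error; local minimax bound; admissible sample size

## 1. INTRODUCTION: MATHEMATICAL MODEL

Kharin and Zhuk [1] judge a self-training decision rule by the relative bias $\kappa=(r-r_0)/r_0$ of its error probability $r$, and by the sample size needed to make $\kappa\le\delta$. They expand $r$ to order $1/n$ for two 'plug-in' rules, based on the mixture likelihood and on the classification likelihood. For the second rule they also let the overlap of the classes vanish. In that limit the denominator of $\kappa$ vanishes too, so the parameters may be estimated accurately while $\kappa$ stays large. This raises a question: *when the overlap is small, do the 'plug-in' rules reach a prescribed relative bias with the least possible sample size?*

Earlier results suggest that they do. For fixed classes, the large-sample theory of substitution rules goes back to Hoel and Peterson [2], and O'Neill [3] treats unclassified normal samples. For well-separated Gaussian classes with unequal covariances, Chen and Zhang [4] prove that a classification-likelihood algorithm attains the minimax error exponent. Huang and Gu [5] obtain sharp exponents in high dimension. An exponent, however, determines the error only up to a factor $r_0^{o(1)}$, which leaves $\kappa$ undetermined. In hypothesis testing, Feder and Merhav [6] introduced the minimax ratio to the Bayes error as a criterion, and Boroumand and Guillén i Fàbregas [7] found the sensitivity of error exponents to a small mismatch of the distributions.

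We determine the ratio $r/r_0$ itself. In the model below, the answer to the question is negative unless the two classes contribute equally to the Bayes error in the limit. The reason is that a random displacement of the threshold acts through an asymmetric exponential loss. The remedy is analogous to the shift of a normal mean estimator under LINEX loss (Zellner [8]). We treat two classes in a fixed dimension, each with its own unknown scale.

Let $\mathcal A$ be the space of all scalar, all diagonal or all lower triangular $N\times N$ matrices, and let $\mathcal A_+$ consist of those with positive diagonal. The class densities have the form

$$q(x;\theta)=\det A\,\exp\{-U(A(x-m))\},\qquad \theta=(A,m)\in\mathcal A_+\times R^N. \tag{1}$$

Here $e^{-U}$ is a known probability density. We call the family regular if, for some $p\ge1$:

**(C₁)** $U$ is twice continuously differentiable, $\nabla^2U$ is positive definite, and $|\nabla^2U(z)|\le C(1+|z|)^{p-2}$.

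**(C₂)** The finite limit $g(z)=\lim_{\Delta\to\infty}U(\Delta z)/\Delta^p$ exists. It is positive and differentiable for $z\neq0$, and the set $\{g\le1\}$ is strictly convex.

Examples are the Gaussian family ($p=2$), the univariate logistic family ($p=1$) and the multivariate hyperbolic families, including the skewed ones ($p=1$).

The sample $X=(x_1,\dots,x_n)$ consists of independent observations. Their unobserved class indices $d_t\in\{1,2\}$ have probabilities $\pi_1$ and $\pi_2=1-\pi_1$. Put $\eta=(\pi_1,\theta_1,\theta_2)$ and $f_i(x)=f_i(x;\eta)=\pi_iq(x;\theta_i)$. As in [1], $\pi_1$ is known in case A and unknown in case B.

The parameter set $\mathcal H$ is defined by

$$\pi_1\in[\pi_*,1-\pi_*],\qquad A_1,A_2\in\mathcal K,\qquad m_{11}\le m_{21},$$

where $\pi_*>0$ and $\mathcal K\subset\mathcal A_+$ is compact. The restriction on scales keeps the likelihood bounded, and the ordering of first coordinates numbers the classes. In case A the value of $\pi_1$ is fixed in $\mathcal H$.

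The true parameter and the sample size depend on a separation parameter $\Delta\to\infty$. Writing $D=\Delta^p$, we assume

$$\pi_1\to\bar\pi\in(\pi_*,1-\pi_*),\quad A_i\to\bar A_i\in\operatorname{int}\mathcal K,\quad m_i/\Delta\to\mu_i,\quad \mu_{11}<\mu_{21}, \tag{2}$$

$$n/D\to\infty,\qquad n=O(D^2). \tag{3}$$

Lemma 1 shows that $D$ has the order of $\ln(1/r_0)$. Throughout, $c$ and $C$ denote positive constants independent of $\Delta$, and inequalities are asserted for large $\Delta$.

## 2. DECISION RULES AND OPTIMALITY MEASURES

Let $\Lambda(x;\eta)=\ln(f_2/f_1)$. The Bayesian rule chooses class 2 when $\Lambda>0$, and its error probability is $r_0=\int\min(f_1,f_2)\,dx$.

Let $\hat\eta$ maximize over $\mathcal H$ either of the criteria

$$M(\eta)=\sum_{t=1}^n\ln\{f_1(x_t;\eta)+f_2(x_t;\eta)\},\qquad M(\eta)=\sum_{t=1}^n\ln\max_if_i(x_t;\eta). \tag{4}$$

If the maximum is not attained, $\hat\eta$ is any point of $\mathcal H$. All results hold for both criteria and in both cases A and B. We study the rules

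$$d(x,X)=1+\mathbf 1\{\Lambda(x;\hat\eta)>\gamma(x;\hat\eta)\}. \tag{5}$$

The 'plug-in' decision rules (PDR) of [1] have the threshold $\gamma=0$. The classification error probability (CEP) $r$ of a rule is its probability of misclassifying a new observation, averaged over $X$.

To define the corrected threshold we use local coordinates. For $h=(B,b)\in\mathcal A\times R^N$ with $I+B\in\mathcal A_+$, let $\theta^h=(A',m')$ be determined by

$$A'(x-m')=z+Bz+b,\qquad z=A(x-m).$$

Every parameter value equals $\theta^h$ for exactly one $h$, and

$$\ln\frac{q(x;\theta^h)}{q(x;\theta)}=\ell(z;h):=\ln\det(I+B)-U(z+Bz+b)+U(z).$$

Let $\psi(z)=\nabla_h\ell(z;0)$ be the score and $H=\int\psi\psi^Te^{-U}dz$ the Fisher information. Define

$$s=\frac1{r_0}\int_{\Lambda>0}f_1\,dx,\qquad \bar\psi_i=\frac1{r_0}\int\psi(A_i(x-m_i))\min(f_1,f_2)\,dx,$$

$$V=\sum_{i=1}^2\frac{\bar\psi_i^TH^{-1}\bar\psi_i}{\pi_i},\qquad v=\frac Vn. \tag{6}$$

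Thus $s$ is the share of class 1 among the Bayes errors, and $\bar\psi_i$ is the mean score of a misclassified observation. The *corrected rule* is (5) with

$$\gamma(x;\hat\eta)=\Big(\frac12-s(\hat\eta)\Big)\frac{V(\hat\eta)}n. \tag{7}$$

At a single parameter value, the Bayesian rule for that value has $\kappa=0$ without any data. We therefore compare rules on the neighbourhoods

$$\mathcal N(\varepsilon)=\{(\pi_1,\theta_1^{h_1},\theta_2^{h_2}):\ |h_1|,|h_2|\le\varepsilon\}.$$

The *$\delta$-admissible sample size* of a rule is the least $n$ for which $\kappa=r/r_0-1\le\delta$ at every point of $\mathcal N(D^{-1/2})$.

## 3. BAYESIAN RULE AND LIKELIHOOD ESTIMATORS UNDER SMALL OVERLAP

Pointwise convergence of finite convex functions on an open convex set is locally uniform. If the functions and their limit are differentiable, the gradients also converge locally uniformly [9, Theorems 10.8 and 25.7]. Hence $\nabla U(\Delta z)/\Delta^{p-1}\to\nabla g(z)$ locally uniformly for $z\ne0$. Together with convexity, (C₂) also gives

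$$c|z|^p-C\le U(z)\le C(1+|z|)^p,\qquad|\nabla U(z)|\le C(1+|z|)^{p-1}. \tag{8}$$

The second derivative of $\ell$ in a direction $(B',b')$ is

$$-\sum_j\frac{B_{jj}'^2}{(1+B_{jj})^2}-(B'z+b')^T\nabla^2U(z+Bz+b)(B'z+b'). \tag{9}$$

For $h$ in a compact set it follows that

$$|\nabla_h\ell(z;h)|+|\nabla_h^2\ell(z;h)|\le C(1+|z|)^p. \tag{10}$$

This envelope has a finite exponential moment under $e^{-U}$. Differentiation under the integral gives $E\psi=0$ and $H=-E\nabla^2_h\ell(z;0)$, and $H$ is positive definite by (9).

Put $G_i(y)=g(\bar A_i(y-\mu_i))$ and $G^*=\min_y\max_iG_i(y)>0$. At a minimizer $G_1=G_2$, since otherwise the larger function would have a positive local minimum, contrary to convexity. The minimizer $y^*$ is unique by strict convexity of the level sets. The two gradients at $y^*$ are non-zero by Euler's identity, and their convex hull contains zero. So there is a unique $\bar s\in(0,1)$ such that

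$$\bar s\,\nabla G_1(y^*)+(1-\bar s)\nabla G_2(y^*)=0. \tag{11}$$

Let $T_\varepsilon=\{x:|x/\Delta-y^*|\le\varepsilon\}$, and put

$$e_1(\lambda)=\int_{\Lambda>\lambda}f_1\,dx,\qquad e_2(\lambda)=\int_{\Lambda\le\lambda}f_2\,dx,$$

$$R(\lambda)=\int\min(e^\lambda f_1,f_2)\,dx=e^\lambda e_1(\lambda)+e_2(\lambda).$$

**Lemma 1**

*Assume (C₁), (C₂) and (2).*

*(a) We have $\ln r_0\sim-G^*D$. For every $\varepsilon>0$ and for sufficiently large $K$,*

$$\int_{T_\varepsilon^c}(1+|x|)^p\min(f_1,f_2)\,dx\le r_0e^{-c(\varepsilon)D},\qquad\int_{|x|>K\Delta}(f_1+f_2)\,dx\le r_0^2.$$

*(b) We have $s\to\bar s$. If $\lambda=o(D)$, then $R(\lambda)=r_0e^{s\lambda+o(|\lambda|)}$ and*

$$e_1(\lambda)=sr_0e^{-(1-s)\lambda+o(1+|\lambda|)},\qquad e_2(\lambda)=(1-s)r_0e^{s\lambda+o(1+|\lambda|)}.$$

*(c) We have $\bar\psi_i/D\to a_i\neq0$, where $a_i$ depends only on the limits in (2). In particular, $V/D^2$ has a finite positive limit.*

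*Proof.* The functions $-D^{-1}\ln f_i(\Delta y)$ converge locally uniformly to $G_i(y)$ and are bounded below by $c|y|^p-C$. Laplace's method and the uniqueness of $y^*$ give (a). They also give, for every fixed $\tau$,

$$-D^{-1}\ln R(\tau D)\to\varphi(\tau):=\min_y\max\{G_1(y)-\tau,\,G_2(y)\}.$$

By (11), $y^*$ minimizes $\bar sG_1+(1-\bar s)G_2$, so $\varphi(\tau)\ge G^*-\bar s\tau$. Choose $w$ with $\nabla G_1(y^*)^Tw=1-\bar s$. Then $\nabla G_2(y^*)^Tw=-\bar s$, and the point $y^*+\tau w$ shows that $\varphi(\tau)\le G^*-\bar s\tau+o(\tau)$. Thus $\varphi'(0)=-\bar s$.

The function $\min(e^\lambda f_1(x),f_2(x))$ is log-concave in $(x,\lambda)$. Marginals of log-concave functions are log-concave (Prékopa [10]), so $\ln R$ is concave. Its right derivative is $s_\lambda=e^\lambda e_1(\lambda)/R(\lambda)$, and $s_0=s$. For $|\lambda|<\tau D$, concavity gives

$$\frac{\ln R(2\tau D)-\ln R(\tau D)}{\tau D}\le s_\lambda\le\frac{\ln R(-\tau D)-\ln R(-2\tau D)}{\tau D}.$$

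Letting $\Delta\to\infty$ and then $\tau\to0$, we see that $s_\lambda\to\bar s$ uniformly on any range $\lambda=o(D)$. Integration gives the formula for $R$. The other formulas in (b) follow from $e_1=s_\lambda e^{-\lambda}R$ and $e_2=(1-s_\lambda)R$.

Finally, put $z_i^*=\bar A_i(y^*-\mu_i)$. If $x/\Delta\to y^*$, then

$$D^{-1}\psi(A_i(x-m_i))^Th\to a_i^Th:=-\nabla g(z_i^*)^TBz_i^*. \tag{12}$$

For $B=I$ the limit equals $-pG^*\ne0$. Now (c) follows from (a) and (10). □

By Lemma 1(c), $v$ has the order of $D^2/n$. Condition (3) therefore means that

$$\liminf v>0,\qquad v=o(D). \tag{13}$$

Let $W$ be a sequence with $\liminf W>0$ and $W=o(D)$. For a sequence of functions $\lambda(\cdot)$ and a sequence of numbers $\lambda_0$, write $\lambda(\cdot)\approx_W\lambda_0$ if both of the following hold:

- $\lambda(x)=O(W)$ uniformly on each ball $|x|\le K\Delta$;
- $\lambda(x)=\lambda_0+o(W)$ whenever $x/\Delta\to y^*$.

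Define also

$$F(\lambda)=se^{-(1-s)\lambda}+(1-s)e^{s\lambda}. \tag{14}$$

The function $\ln F$ is convex and 1-Lipschitz. It vanishes at zero and is positive elsewhere.

**Lemma 2**

*Assume (C₁), (C₂) and (2). Let $|h_i|=O(W/D)$ and $\omega=O(W)$.*

*(a) We have $\ell(A_i(\cdot-m_i);h_i)\approx_W\bar\psi_i^Th_i$.*

*(b) If $\lambda(\cdot)\approx_W\lambda_0$, the rule $1+\mathbf 1\{\Lambda(x)>\lambda(x)\}$ has error probability $r_0F(\lambda_0)e^{o(W)}$.*

*(c) With $f_i^h=\pi_iq(\cdot\,;\theta_i^h)$,*

$$\int\min(e^\omega f_1^{h_1},f_2^{h_2})\,dx=r_0\exp\{s\omega+s\bar\psi_1^Th_1+(1-s)\bar\psi_2^Th_2+o(W)\}.$$

*Proof.* The bound on balls in (a) follows from (10). If $z/\Delta\to z_i^*$ and $h\to0$, then

$$\ell(z;h)=\ln\det(I+B)-\int_0^1\nabla U(z+t(Bz+b))^T(Bz+b)\,dt=Da_i^Th+o(D|h|).$$

Lemma 1(c) completes the proof of (a).

For (b), fix $\varepsilon'>0$ and choose $\varepsilon$ so that $|\lambda(x)-\lambda_0|\le\varepsilon'W$ on $T_\varepsilon$. The error probability is the integral of $f_1$ where class 2 is chosen and of $f_2$ elsewhere. This integrand is at most $e^{|\lambda(x)|}\min(f_1,f_2)$, and also at most $f_1+f_2$. By Lemma 1(a), the complement of $T_\varepsilon$ contributes at most

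$$r_0e^{O(W)-cD}+r_0^2=o(r_0).$$

The same holds after replacing $\lambda(x)$ by $\lambda_0$ outside $T_\varepsilon$. After this replacement, the error probability lies between the two numbers $e_1(\lambda_0\pm\varepsilon'W)+e_2(\lambda_0\mp\varepsilon'W)$. Every rule has error at least $r_0$, so the term $o(r_0)$ is negligible. Apply Lemma 1(b) and let $\varepsilon'\to0$.

For (c), part (a) shows that on a suitable $T_\varepsilon$ the integrand is within a factor $e^{\pm\varepsilon'W}$ of

$$\min\big(e^{\omega+\bar\psi_1^Th_1}f_1,\ e^{\bar\psi_2^Th_2}f_2\big).$$

The integral of this function over $R^N$ is $e^{\bar\psi_2^Th_2}R(\omega+\bar\psi_1^Th_1-\bar\psi_2^Th_2)$, which Lemma 1(b) evaluates. Outside $T_\varepsilon$ both integrals are at most $r_0e^{-cD}$. This follows from Lemma 1(a), applied to the original parameters and to the perturbed ones, which have the same limits. □

We turn to the estimators. Let $u=(h_1,h_2,\pi_1'-\pi_1)$ be the local coordinate of $\eta^u=(\pi_1',\theta_1^{h_1},\theta_2^{h_2})$, and let $\hat u$ be that of $\hat\eta$. Put

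$$\mathcal L(u)=\sum_{t=1}^n\ln\frac{f_{d_t}(x_t;\eta^u)}{f_{d_t}(x_t;\eta)},\qquad J=\operatorname{diag}\Big(\pi_1H,\ \pi_2H,\ \frac1{\pi_1\pi_2}\Big),\qquad\zeta=\frac1nJ^{-1}\nabla\mathcal L(0).$$

In case A the last coordinate is omitted. The vector $\zeta$ is the mean of $n$ independent centred vectors with covariance $J^{-1}$ and a uniformly bounded exponential moment.

**Lemma 3**

*Assume (C₁), (C₂), (2) and (3). There is $c_0>0$ such that, for every $\varepsilon>0$ and large $\Delta$,*

$$P\{|\hat u|>\varepsilon\}\le e^{-c(\varepsilon)n},\qquad P\{|\hat u-\zeta|>\varepsilon(|\zeta|+n^{-1/2})\}\le e^{-c_0D}.$$

*Proof.* The vectors $z_t=A_{d_t}(x_t-m_{d_t})$ are independent with density $e^{-U}$, and they are independent of the labels. Call an event *typical* if its complement has probability at most $e^{-cn}$. By Cramér's bound, a sample mean of variables with an exponential moment is typically within any fixed distance of its expectation.

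*Localization.* Typically $M(\eta)\ge\sum_t\ln f_{d_t}(x_t)\ge-Cn$, and each class contains at least $cn$ observations with $|z_t|\le1$. For every $\eta'\in\mathcal H$, (8) gives

$$M(\eta')\le Cn-c\sum_t\min_i|x_t-m_i'|.$$

Hence $M(\eta')\ge M(\eta)$ forces each true centre to lie within a bounded distance of a fitted centre. By (2) and the ordering of the centres, $|m_i'-m_i|\le C$. So the maximum is attained, and $\hat h_1,\hat h_2$ lie in a fixed compact convex neighbourhood of zero within the domain of $\ell$. Let $\mathcal C$ be the set of $u$ with $h_1,h_2$ in this neighbourhood and $\pi_1'\in[\pi_*,1-\pi_*]$.

*Effect of the missing labels.* For $u\in\mathcal C$, (8) gives

$$\frac{f_{3-d_t}(x_t;\eta^u)}{f_{d_t}(x_t;\eta^u)}\le\xi_t:=\exp\{C+C|z_t|^p-cD\}.$$

For either criterion in (4) it follows that

$$0\le M(\eta^u)-\sum_t\ln f_{d_t}(x_t;\eta^u)\le\Xi:=\sum_t\ln(1+\xi_t).$$

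Consequently,

$$\mathcal L(\hat u)\ge\mathcal L(u)-\Xi\qquad\text{if }u\in\mathcal C\text{ and }\eta^u\in\mathcal H. \tag{15}$$

For a small fixed $\nu\in(0,1)$ we have $E\xi_t^\nu\le e^{-cD}$. Since $(1+\xi)^\nu\le1+\xi^\nu$ and $n=O(D^2)$, this gives $Ee^{\nu\Xi}\le1+e^{-c'D}$. Markov's inequality for $e^{\nu\Xi}-1$ yields

$$P\{\Xi>\varepsilon n\}\le e^{-c(\varepsilon)n},\qquad P\{\Xi>1/D\}\le e^{-c'D/2}. \tag{16}$$

*Consistency.* In (9), retain only the second term, and only for the observations with $|z_t|\le1$. The matrix $\nabla^2U$ is uniformly positive definite on compact sets. In each class, the matrix $\sum\mathbf 1\{|z_t|\le1\}(z_t^T,1)^T(z_t^T,1)$ is typically at least $cnI$. The second derivative in $\pi_1'$ is at most $-n$. Thus typically $-\nabla^2\mathcal L\ge cnI$ throughout $\mathcal C$.

Taking $u=0$ in (15), we obtain $-\Xi\le Cn|\zeta||\hat u|-cn|\hat u|^2$, whence

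$$|\hat u|\le C\big(|\zeta|+\sqrt{\Xi/n}\big). \tag{17}$$

The first assertion follows from (16) and Cramér's bound for $\zeta$.

*Linearization.* Fix $\varepsilon'\in(0,1)$. For sufficiently small $\tau$, typically

$$\sup_{|u|\le\tau}|n^{-1}\nabla^2\mathcal L(u)+J|\le\varepsilon'.$$

To see this, apply Cramér's bound to the one-observation Hessian at zero and to its oscillation on the ball $|u|\le\tau$. The mean oscillation tends to zero with $\tau$, by (10) and dominated convergence.

Typically also $|\hat u|,|\zeta|\le\tau$, and $\eta^\zeta\in\mathcal H$ because the limits in (2) are interior. Taylor's formula in (15) with $u=\zeta$ gives

$$(\hat u-\zeta)^TJ(\hat u-\zeta)\le\varepsilon'(|\hat u|^2+|\zeta|^2)+2\Xi/n.$$

By (17), $|\hat u-\zeta|^2\le C\varepsilon'|\zeta|^2+C\Xi/n$. The second assertion follows from (16), since $n/D\to\infty$. □

## 4. ERROR PROBABILITY OF 'PLUG-IN' AND CORRECTED RULES

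Say that a threshold has *type* $\beta\in R$ if $\gamma(\cdot\,;\eta^u)\approx_v\beta v$ for every sequence $u\to0$. The PDR have type $0$. When $u\to0$, the sequence $\eta^u$ has the same limits (2) as $\eta$. Lemma 1 therefore shows that the corrected threshold (7) has type $1/2-\bar s$.

**Theorem 1**

*Assume (C₁), (C₂), (2) and (3). The CEP of a rule (5) with a threshold of type $\beta$ is*

$$r=r_0\exp\Big\{\frac{s(1-s)v}2+o(v)\Big\}\,F\big((\beta+s-\tfrac12)v\big). \tag{18}$$

*Proof.* By Lemma 3 and $n/D\to\infty$, we can choose $\varepsilon_\Delta\to0$ so slowly that the events

$$\mathcal E_1=\{|\hat u|\le\varepsilon_\Delta\},\qquad\mathcal E_2=\{|\hat u-\zeta|\le\varepsilon_\Delta(|\zeta|+n^{-1/2})\}$$

satisfy $P(\mathcal E_1^c)\le r_0^2$ and $P(\mathcal E_2^c)\le e^{-c_0D}$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$ and $\bar\psi=(-\bar\psi_1,\bar\psi_2,0)$, so that $\bar\psi^TJ^{-1}\bar\psi=V$.

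Rule (5) compares the true $\Lambda(x)$ with

$$\lambda(x)=\gamma(x;\hat\eta)+\ell(A_1(x-m_1);\hat h_1)-\ell(A_2(x-m_2);\hat h_2)+O(|\hat u|).$$

On $\mathcal E_1$, apply Lemma 2(a,b) with $W=v+D|\hat u|=o(D)$. The conditional error probability is

$$r(X)=r_0F(\beta v-\bar\psi^T\hat u)e^{o(W)}.$$

This is uniform on $\mathcal E_1$, because the lemma applies to every sequence of samples from these events. In particular, $r(X)\le r_0e^{o(D)}$ on $\mathcal E_1$. Hence $\mathcal E^c$ contributes at most $r_0^2+r_0e^{o(D)-c_0D}=o(r_0)$ to the CEP.

Put $Z=\bar\psi^T\zeta$. Since $\ln F$ is 1-Lipschitz and $D/\sqrt n=O(v)$, we have uniformly on $\mathcal E$

$$r(X)=r_0F(\beta v-Z)\exp\{o(v+D|\zeta|)\}. \tag{19}$$

As $D/n\to0$, expansion of the cumulant generating function gives, uniformly for bounded $w$,

$$\ln Ee^{Dw^T\zeta}=(1+o(1))\frac{D^2}{2n}w^TJ^{-1}w.$$

Together with (13), this implies, for bounded $t$ and every fixed $K$,

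$$Ee^{tZ}=e^{t^2v/2+o(v)},\qquad Ee^{KD|\zeta|}\le e^{O(v)}. \tag{20}$$

Consider the convex functions

$$t\mapsto v^{-1}\ln E\{F(\beta v-Z)e^{tD|\zeta|}\},\qquad|t|\le1.$$

They are uniformly bounded above by (20), and below by $F\ge1$ and Jensen's inequality. They are therefore uniformly Lipschitz near zero. So the last factor in (19) changes the expectation only by a factor $e^{o(v)}$.

By the Cauchy–Schwarz inequality and (20), the part of these expectations over $\mathcal E^c$ is at most $e^{O(v)-c_0D/2}$, which is negligible by (13). Thus

$$\frac r{r_0}=e^{o(v)}EF(\beta v-Z)=e^{o(v)}\Big\{se^{(1-s)^2v/2-(1-s)\beta v}+(1-s)e^{s^2v/2+s\beta v}\Big\}.$$

Extracting the factor $e^{s(1-s)v/2}$ gives (18). □

**Corollary 1**

*Under the conditions of Theorem 1, the CEP of the PDR and of the corrected rule are*

$$r_{\rm PDR}=r_0\big\{se^{(1-s)^2v/2}+(1-s)e^{s^2v/2}\big\}e^{o(v)},\qquad r_{\rm corr}=r_0e^{s(1-s)v/2+o(v)}. \tag{21}$$

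*If $\bar s\ne1/2$, then $r_{\rm PDR}/r_{\rm corr}\ge e^{cv}$. This ratio stays away from one, and it tends to infinity if $n=o(D^2)$.*

*Proof.* Take $\beta=0$ and $\beta=1/2-\bar s$ in (18). If $\bar s\ne1/2$, then $\ln F((s-1/2)v)\ge cv$ by (13) and the convexity of $\ln F$. □

When $n$ has the order of $\ln^2(1/r_0)$, the remainder factors in (21) tend to one. The relative bias then stays away from zero, although the overlap vanishes and $n\to\infty$. A conclusion $\kappa\to0$ in this double limit, such as the corollary to Theorem 3 of [1], therefore needs a condition linking $n$ to the overlap.

Both main factors in (21) have the Taylor expansion $1+s(1-s)v/2+O(v^2)$. Their difference is invisible in the term of order $1/n$.

## 5. OPTIMALITY OF THE CORRECTED RULE

**Theorem 2**

*Assume (C₁), (C₂), (2) and (3). Let $\varepsilon_\Delta\to0$ and $\varepsilon_\Delta n/D\to\infty$. Then*

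$$\inf_d\ \sup_{\eta'\in\mathcal N(\varepsilon_\Delta)}\frac{r(d;\eta')}{r_0(\eta')}=\exp\Big\{\frac{s(1-s)v}2+o(v)\Big\}. \tag{22}$$

*The infimum is over all rules, including randomized rules that use the labels $d_1,\dots,d_n$ and the centre $\eta$ of the neighbourhood. The corrected rule attains (22) without using either.*

*Proof.* Every sequence $\eta'\in\mathcal N(\varepsilon_\Delta)$ has the same limits (2) as $\eta$. Lemma 1 and Corollary 1 give the upper bound.

For the lower bound, put

$$u=(u_1,u_2,0)=J^{-1}\bar\psi/n,\qquad v_i=\frac{\bar\psi_i^TH^{-1}\bar\psi_i}{n\pi_i}.$$

Then $|u|=O(D/n)$, $\bar\psi_1^Tu_1=-v_1$, $\bar\psi_2^Tu_2=v_2$ and $nu^TJu=v_1+v_2=v$.

Fix an integer $k\ge1$. The points $\eta^{ju}$, $j=0,\dots,k$, belong to $\mathcal N(\varepsilon_\Delta)$ for large $\Delta$. At the $j$th point, let $p_j$ be the density of the classified sample, $E_j$ the corresponding expectation and $r_j$ the Bayes error. Lemma 2(c) with $W=v$ gives

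$$r_j=r_0\exp\{j((1-s)v_2-sv_1)+o(v)\}. \tag{23}$$

For an arbitrary rule write $r(d;\eta^{ju})/r_j=\alpha_{1j}+\alpha_{2j}$, where $\alpha_{ij}$ comes from errors on class $i$. We pair the class 1 errors at one point with the class 2 errors at the next. Let $Y=\ln(p_j/p_{j+1})$. Minimizing pointwise over the decision yields

$$\alpha_{1j}+\alpha_{2,j+1}\ge E_{j+1}\Big\{\frac1{r_{j+1}}\int\min\Big(e^Y\frac{r_{j+1}}{r_j}f_1^{ju_1},\ f_2^{(j+1)u_2}\Big)dx\Big\}.$$

Fix a large $K$. By Lemma 2(c) and (23), uniformly on $\{|Y|\le Kv\}$ the expression in braces equals

$$e^{sY}\Big(\frac{r_j}{r_{j+1}}\Big)^{1-s}e^{(1-s)v_2+o(v)}=e^{sY}e^{s(1-s)v+o(v)}. \tag{24}$$

It remains to evaluate the truncated expectation of $e^{sY}$. Let $\chi$ be the contribution of one observation to $Y$. By (10), $|\chi|\le C|u|(1+|z|)^p$, where $z$ is standardized at $\eta$. Under $E_{j+1}$ the density of $z$ is at most $Ce^{-c|z|^p}$, and $E_{j+1}\chi^2=u^TJu+O(|u|^3)$. Since $E_{j+1}e^\chi=1$, for bounded $t$ we have

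$$E_{j+1}e^{t\chi}=1+E_{j+1}\{e^{t\chi}-1-t(e^\chi-1)\}=1+\tfrac12t(t-1)u^TJu+O(|u|^3).$$

By independence,

$$E_{j+1}e^{tY}=\exp\{t(t-1)v/2+o(v)\}. \tag{25}$$

On $\{|Y|>Kv\}$ we have $e^{sY}\le e^{-Kv}(e^{(s+1)Y}+e^{(s-1)Y})$. Applying (25) with $t=s$ and $t=s\pm1$ gives

$$E_{j+1}\big[e^{sY}\mathbf 1\{|Y|\le Kv\}\big]\ge\big(1-2e^{-(K-1)v}\big)e^{-s(1-s)v/2+o(v)}.$$

Combine this with (24) and sum over $j=0,\dots,k-1$. Each $\alpha_{ij}$ occurs at most once, so

$$\max_{0\le j\le k}\frac{r(d;\eta^{ju})}{r_j}\ge\frac k{k+1}\big(1-2e^{-(K-1)v}\big)e^{s(1-s)v/2+o(v)}.$$

The right side does not depend on the rule. Since $k$ and $K$ are arbitrarily large and $\liminf v>0$, the lower bound in (22) follows. □

**Corollary 2**

*Assume (C₁), (C₂) and (2), and fix $\delta>0$. The least $\delta$-admissible sample size over all rules, and that of the corrected rule, satisfy*

$$n^*_{\rm opt}(\delta)\sim n^*_{\rm corr}(\delta)\sim\frac{s(1-s)V}{2\ln(1+\delta)}. \tag{26}$$

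*For the PDR, $n^*_{\rm PDR}(\delta)\sim V/w$, where $w>0$ solves*

$$\bar se^{(1-\bar s)^2w/2}+(1-\bar s)e^{\bar s^2w/2}=1+\delta. \tag{27}$$

*The limit of $n^*_{\rm PDR}/n^*_{\rm opt}$ equals one if and only if $\bar s=1/2$. For each fixed $\delta$, this limit tends to infinity as $\bar s\to0$ or $\bar s\to1$.*

*Proof.* By Theorem 2, no rule is $\delta$-admissible at $n=\lfloor cD^2\rfloor$ if $c$ is small. The same holds for smaller $n$, since a rule may ignore observations. On each range $cD^2\le n\le CD^2$, formulas (21) and (22) hold uniformly, with remainder factors tending to one. Their main factors are continuous and strictly increasing in $v$. Equating them to $1+\delta$ gives (26) and (27).

The limiting ratio is $2\ln(1+\delta)/\{\bar s(1-\bar s)w\}$. By the inequality of arithmetic and geometric means, the left side of (27) is at least $e^{\bar s(1-\bar s)w/2}$, with equality only for $\bar s=1/2$. Finally, (27) gives $w\le2(1-\bar s)^{-2}\ln\{(1+\delta)/\bar s\}$, so $\bar sw\to0$ as $\bar s\to0$. The case $\bar s\to1$ is symmetric. □

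Thus, to this accuracy, neither the missing labels nor the unknown prior probability increase the required sample size. The whole loss of the PDR comes from their threshold.

## 6. GAUSSIAN MODEL AND ILLUSTRATION OF THE RESULTS

Let $e^{-U}$ be the standard normal density and let $\mathcal A$ be the lower triangular matrices. Each class then has its own unknown covariance matrix $\Sigma_i=(A_i^TA_i)^{-1}$. The form $\psi^TH^{-1}\psi$ does not depend on the parametrization, and it equals

$$|z|^2+\tfrac12\operatorname{tr}\{(zz^T-I)^2\}.$$

By (12), $a_i^TH^{-1}a_i=|z_i^*|^4/2=2(G^*)^2$. Lemma 1 and (26) give

$$V\sim\frac{2\ln^2(1/r_0)}{\pi_1\pi_2},\qquad n^*_{\rm opt}(\delta)\sim\frac{s(1-s)}{\pi_1\pi_2}\cdot\frac{\ln^2(1/r_0)}{\ln(1+\delta)}. \tag{28}$$

The fixed dimension $N$ does not enter the leading term.

Theorem 1 also covers the predictive rule of Geisser [11], applied to the fitted clusters. Put $k_i=n\hat\pi_i$ and $\hat z_i=\hat A_i(x-\hat m_i)$. This rule replaces the fitted normal density of class $i$ by

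$$\frac{\Gamma(k_i/2)\det\hat A_i}{\Gamma((k_i-N)/2)\,\{\pi(k_i+1)\}^{N/2}}\Big(1+\frac{|\hat z_i|^2}{k_i+1}\Big)^{-k_i/2}.$$

For $\hat u\to0$ and $|x|\le K\Delta$, the logarithm of its ratio to the fitted normal density is

$$\frac{|\hat z_i|^4}{4k_i}+O\Big(\frac Dn+\frac{D^3}{n^2}\Big)=\frac{|\hat z_i|^4}{4k_i}+o(v).$$

The predictive rule is therefore (5) with $\gamma=|\hat z_1|^4/(4k_1)-|\hat z_2|^4/(4k_2)+o(v)$. When $x/\Delta\to y^*$ we have $|\hat z_i|^2\sim2\ln(1/r_0)$, so by (28) this threshold has type $1/2-\bar\pi$. By (18), under (2) and (3) the predictive rule attains the bound (22) if and only if $\bar s=\bar\pi$.

As an example, suppose that the true covariances satisfy $\Sigma_2=\sigma^2\Sigma_1$. Then (11) gives $\bar s=1/(1+\sigma)$, whatever the prior probabilities. By Corollary 2, the limiting ratio $n^*_{\rm PDR}/n^*_{\rm opt}$ can be made arbitrarily large by the choice of $\sigma$, with $\mathcal K$ chosen to contain both scales in its interior.

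At the sample size (28), the corrected rule has $r_{\rm corr}/r_0\to1+\delta$, whereas (21) gives

$$\frac{r_{\rm PDR}}{r_0}\to\frac{(1+\delta)^\sigma+\sigma(1+\delta)^{1/\sigma}}{1+\sigma}. \tag{29}$$

For equiprobable classes the predictive rule has the same limit. Table 1 lists values of these limits; it does not report finite-sample experiments.

**Table 1.** Limit of $r/r_0$ at the optimal $\delta$-admissible sample size

| $\delta$ | Corrected rule | PDR, $\sigma=1$ | PDR, $\sigma=2$ | PDR, $\sigma=5$ | PDR, $\sigma=10$ |
|---|---|---|---|---|---|
| 0.1 | 1.100 | 1.100 | 1.103 | 1.118 | 1.154 |
| 0.5 | 1.500 | 1.500 | 1.566 | 2.169 | 6.189 |
| 1 | 2.000 | 2.000 | 2.276 | 6.291 | 94.065 |
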